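\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dt}{\Delta t}
\newcommand{\Dx}{\Delta x}
\newcommand{\ep}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}

\title[Optimal error bounds for semi-Lagrangian schemes]
{Optimal error bounds for semi-Lagrangian schemes with cubature stencils
for degenerate Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study semi-Lagrangian schemes with linear interpolation on unstructured grids
for degenerate Hamilton-Jacobi-Bellman equations with bounded Lipschitz data in
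$N$ space dimensions. For stencils of width $k$ built on a fixed cubature rule of
degree $N+3$, we prove a two-sided error bound of order $\Dt^{1/2}+k+\Dx/k$, with
no logarithmic factor. Two cases are covered. The first is the explicit scheme with
a Gaussian rule and a matching time step. The second is any monotone
$\theta$-scheme with a spherical rule, provided the coefficients are Lipschitz in
time and the initial data are $C^{1,1}$. In the second case the usual stencils
qualify if the noise is one-dimensional. The resulting rate is $\Dx^{1/2}$, and
examples show that none of the three terms can be improved.
\end{abstract}

\maketitle

\section{Introduction}
This paper is about error bounds for monotone approximations of the
Hamilton-Jacobi-Bellman problem
\begin{align}
u_t-\inf_{\alpha\in\mathcal A}\big\{L^\alpha[u]+c^\alpha(t,x)u+f^\alpha(t,x)\big\}&=0
&&\text{in } Q_T=(0,T]\times\R^N,\label{E}\\
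u(0,x)&=g(x)&&\text{in }\R^N,\label{IV}
\end{align}
where
\[
L^\alpha[u]=\tfrac12\mathrm{tr}\big[\sigma^\alpha\sigma^{\alpha\top}(t,x)D^2u\big]
+b^\alpha(t,x)\cdot Du
\]
and $\sigma^\alpha$ is an $N\times P$ matrix of arbitrary rank. Solutions are
understood in the viscosity sense \cite{CIL}.

For a space-time point $p=(t,x)$, in any dimension, we write
$d(p)=|t|^{1/2}+|x|$ and $\jp p=1+d(p)$. We let $|\phi|_0=\sup|\phi|$ and
$|\phi|_1=|\phi|_0+\sup_{p\ne q}|\phi(p)-\phi(q)|/d(p-q)$. The first assumption
below is in force throughout. The second is used in only one of the two cases of
our main theorem.
\begin{itemize}
\item[(A1)] $|g|_1+|\sigma^\alpha|_1+|b^\alpha|_1+|c^\alpha|_1+|f^\alpha|_1\le K$
for all $\alpha\in\mathcal A$.
\item[(A2)] $\sigma^\alpha,b^\alpha,c^\alpha,f^\alpha$ are $K$-Lipschitz in $t$,
and $Dg$ is $K$-Lipschitz.
\end{itemize}
We recall some well-known facts, see \cite{CIL,JK,YZ}.

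\begin{proposition}\label{WP}
Under (A1), problem \eqref{E}--\eqref{IV} has a unique bounded solution $u$, and
$|u|_1\le C$. Comparison holds between bounded continuous sub- and
supersolutions. If two sets of data satisfy (A1) and differ by at most $\delta$
in the supremum norm, then the solutions differ by at most $C\delta$.
\end{proposition}

If (A2) also holds, comparison with $g\pm Ct$ gives $|u(h,\cdot)-g|_0\le Ch$.
The last statement of the proposition, applied to $u$ and $u(\cdot+h,\cdot)$,
then shows that $u$ is Lipschitz in $t$.

We consider the linear interpolation semi-Lagrangian (LISL) schemes of Debrabant
and Jakobsen \cite{DJ13,DJ14}. Their two error estimates give the rates
$\Dx^{1/5}$ and $\Dx^{1/7}$ at best. Our main result, Theorem~\ref{main}, gives
the optimal rate $\Dx^{1/2}$ when the stencil comes from a cubature rule of
degree $N+3$. It holds under (A1) for a Gaussian rule and explicit time stepping
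with a matching step, and under (A1) and (A2) for a spherical rule and every
monotone $\theta$-method. These conditions on the stencil do not restrict the
equation, and the number of stencil points depends only on $N$ and $P$.

\section{Semi-Lagrangian schemes}
Let $t_n=n\Dt\le T$, let $X_{\Dx}=\{x_j\}_j$ be the nodes of a possibly
unstructured mesh of $\R^N$, and put $G=\{t_n\}_n\times X_{\Dx}$. Fix weights
$\omega_1,\dots,\omega_M>0$ with sum $\Omega$. For $k\in(0,1]$ we approximate
$L^\alpha$ by
\begin{equation}\label{Lk}
L^\alpha_k[\phi](t,x)=\sum_{i=1}^M\omega_i\,
\frac{\phi(x+y_i^+)-2\phi(x)+\phi(x+y_i^-)}{2k^2},
\qquad y_i^\pm=y^{\alpha,\pm}_{k,i}(t,x).
\end{equation}
In \cite{DJ13,DJ14} all weights equal one. We assume:
\begin{itemize}
\item[(Y)] There are fixed $\xi_1,\dots,\xi_M\in\R^P$ with
$\sum_i\omega_i\xi_i\xi_i^\top=I$ such that, for all $k,\alpha,t,x$,
\[
|y_i^\pm\mp k\sigma^\alpha\xi_i|\le Kk^2,\qquad
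\Big|\sum_i\omega_i(y_i^++y_i^-)-2k^2b^\alpha\Big|\le Kk^3 .
\]
\end{itemize}
Values between the nodes are given by an interpolation operator $\I$ with the
following properties, which hold for linear and multilinear interpolation.
\begin{itemize}
\item[(I1)] $|\I\phi-\phi|_0\le K|D^2\phi|_0\Dx^2$ for all smooth $\phi$ with
bounded second derivatives.
\item[(I2)] $\I\phi(x)=\sum_j\phi(x_j)w_j(x)$, where $w_j\ge0$,
$w_j(x_l)=\delta_{jl}$, and the sum is finite for each $x$.
\end{itemize}
For $\theta\in[0,1]$ put $\bar U^n=\theta U^n+(1-\theta)U^{n-1}$. The LISL
scheme is
\begin{equation}\label{FD}
\frac{U^n_j-U^{n-1}_j}{\Dt}
=\inf_{\alpha\in\mathcal A}\big\{L_k^\alpha[\I\bar U^n]+c^\alpha\bar U^n_j+f^\alpha\big\},
\qquad U^0_j=g(x_j),
\end{equation}
where $L^\alpha_k$, $c^\alpha$, $f^\alpha$ are evaluated at
$\tilde p=(t_{n-1}+\theta\Dt,x_j)$.

The error bound requires one of the following two cubature conditions.
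\begin{itemize}
\item[(G)] For some $\kappa\in(0,1/\Omega]$, the measure
$(1-\kappa\Omega)\delta_0+\frac\kappa2\sum_i\omega_i(\delta_{\xi_i}+\delta_{-\xi_i})$
has the same moments up to order $N+3$ as the Gaussian law
$\mathcal N(0,\kappa I)$.
\item[(S)] The non-zero $\xi_i$ have a common length $r_0$. After normalization,
the measure $\sum_{\xi_i\ne0}\omega_i(\delta_{\xi_i}+\delta_{-\xi_i})$ has the
same moments up to order $N+3$ as the uniform law on the sphere $|\xi|=r_0$.
\end{itemize}
From now on, $C$ and $c_0$ denote positive constants that depend only on
$K,T,N,P$ and the $\omega_i,\xi_i$.

\section{Examples of approximations $L^\alpha_k$}\label{sec:ex}
Condition (Y) holds for
\begin{equation}\label{stencil}
y_i^\pm=\pm k\sigma^\alpha\xi_i+k^2\beta_ib^\alpha,\qquad
\sum_i\omega_i\xi_i\xi_i^\top=I,\qquad \sum_i\omega_i\beta_i=1 .
\end{equation}
The five approximations listed in \cite[Section 3]{DJ14}, which include those of
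Camilli--Falcone \cite{CF} and Crandall--Lions \cite{CL96}, have this form. Their
weights are one and their non-zero $\xi_i$ are the coordinate vectors of $\R^P$.

\begin{enumerate}
\item Let $P=1$. All five approximations satisfy (S) for every $N$, since the
sphere consists of two points. If $N\le2$, they also satisfy (G) with
$\kappa=1/3$.

\item Let $P=2$, $\omega_i=1$ and
$\xi_i=\sqrt{2/M}\,(\cos\frac{\pi i}M,\sin\frac{\pi i}M)$. Then (S) holds if
$2M\ge N+4$. If $N\le2$ and $M=3$, then (G) holds with $\kappa=1/6$.

\item For any $P$, take the tensor Gauss--Hermite rule with an odd number
$n\ge N/2+2$ of points per direction. Call its nodes $0,\pm\xi_i$, and let
$\omega_i/2$ be the weight of $\pm\xi_i$. Then (G) holds with
$\kappa=1<1/\Omega$. With $\beta_i=1/\Omega$ this is, up to the placement of the
drift, the scheme of Picarelli and Reisinger \cite{PR}.

\item Unit weights are possible for all $N$ and $P$. By a theorem of Seymour and
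Zaslavsky \cite{SZ}, given a probability measure of full support on a
path-connected space and finitely many continuous integrable functions, some
equal-weight rule integrates these functions exactly. On the sphere this gives
(S). For (G), average $\mathcal N(0,I)$ with the rule of Example~3, remove the
atom at the origin, of mass $a>0$ say, and normalize. Let
$\zeta_1,\dots,\zeta_M$ be an equal-weight rule of degree $N+3$ for this measure.
Then (G) holds with $\kappa=(1-a)/M$ and $\xi_i=\sqrt\kappa\,\zeta_i$.
\end{enumerate}

With unit weights, the matrix $\Xi=(\xi_1,\dots,\xi_M)$ satisfies
$\Xi\Xi^\top=I$, so replacing $\sigma^\alpha$ by $\sigma^\alpha\Xi$ leaves
\eqref{E} unchanged. Examples 2 and 4 are therefore obtained by applying the
schemes of \cite{DJ14} to another square root of the same diffusion matrix.

\section{Monotonicity and stability of the LISL scheme}
With $c^{\alpha,-}$ the negative part of $c^\alpha$, we impose the CFL conditions
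\begin{equation}\label{CFL}
(1-\theta)\Dt\Big(\frac\Omega{k^2}+\sup_\alpha|c^{\alpha,-}|_0\Big)\le1,
\qquad 2K\Dt\le1 .
\end{equation}

\begin{lemma}\label{stab}
Assume (A1), (I1), (I2) and \eqref{CFL}. For any uniformly bounded grid functions
$f^\alpha$, the scheme \eqref{FD} has a unique bounded solution. If $U$ and
$\tilde U$ correspond to $f^\alpha$ and $\tilde f^\alpha$, and
$f^\alpha-\tilde f^\alpha\le\delta$ with $\delta\ge0$, then
$U^n-\tilde U^n\le Ct_n\delta$.
\end{lemma}

\begin{proof}
The argument is standard, cf.\ \cite{DJ13}. Applying (I1) to polynomials of
degree at most two gives
\begin{equation}\label{w}
\sum_jw_j(x)=1,\qquad\sum_jw_j(x)x_j=x,\qquad\sum_jw_j(x)|x_j-x|^2\le C\Dx^2 .
\end{equation}
Let $a=\theta\Dt\,\Omega/k^2$. Moving $(1+a)U_j^n$ to one side of \eqref{FD}
yields a fixed point equation for $U^n$ in $\ell^\infty$ with Lipschitz constant
$(a+K\Dt)/(1+a)<1$. Next let $m_n=\sup_j(U_j^n-\tilde U_j^n)^+$. We subtract the
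two schemes, using an almost optimal $\alpha$ for $\tilde U$. By \eqref{CFL} the
values at level $n-1$ have non-negative coefficients, so
\[
(1+a-K\Dt)m_n\le am_n+(1+K\Dt)m_{n-1}+\Dt\,\delta .
\]
The estimate follows by induction.
\end{proof}

We will use the Markov chain form of the scheme, cf.\ \cite{KD}. For
$p=(t_n,x_j)$ with $n\ge1$,
\begin{equation}\label{jump}
\mathcal S^\alpha U(p):=\frac{U^n_j-U^{n-1}_j}{\Dt}-L^\alpha_k[\I\bar U^n]
=\int\big[U(p)-U(q)\big]\,\pi^\alpha_p(dq).
\end{equation}
Here $\pi_p^\alpha\ge0$ is a measure on $G$ made up of two kinds of jumps.
\begin{itemize}
\item The jumps with \emph{label} $(i,\pm)$ have total mass $\omega_i/(2k^2)$.
They go to $x_l$ with probability $w_l(x_j+y_i^\pm)$. Independently, they go to
time $t_n$ or $t_{n-1}$ with probabilities $\theta$ and $1-\theta$.
\item The \emph{pure time jump} goes to $(t_{n-1},x_j)$ and has mass
$1/\Dt-(1-\theta)\Omega/k^2$.
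\end{itemize}
Writing $q=(t_n-s,x_j+y)$, we get from (Y) and \eqref{w} that
\begin{equation}\label{mom}
0\le s\le\Dt,\qquad\int s\,d\pi^\alpha_p=1,\qquad
\Big|\int y\,d\pi_p^\alpha-b^\alpha(\tilde p)\Big|\le Kk .
\end{equation}

\section{Earlier error estimates}
Under a covariance condition on the stencil, it is shown in \cite{DJ13} that
\[
|u-U|\le C\big(|1-2\theta|\Dt^{1/4}+\Dt^{1/3}+k^{1/2}+\Dx/k^2\big).
\]
This is called Error Bound I in \cite{DJ14}. Its proof uses Krylov's method of
shaking the coefficients \cite{Kr00}, and its best rate is $\Dx^{1/5}$.

The main result of \cite{DJ14}, Error Bound II, holds for all second order
consistent stencils and rests on the switching system argument of \cite{BJ}. It
bounds the two sides of the error by constant multiples of
\begin{gather*}
|1-2\theta|\Dt^{1/4}+\Dt^{1/3}+k^{1/2}+\Dx/k\quad\text{and}\\
|1-2\theta|\Dt^{1/10}+\Dt^{1/8}+k^{1/5}+(\Dx/k)^{1/2}.
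\end{gather*}
This gives $\Dx^{1/10}$ for the usual choice $k=\Dx^{1/2}$, and $\Dx^{1/7}$ at
best. Xu and Yue \cite{XY} recently obtained the rate $\Dx^{1/7}$ for a cubature
scheme in bounded domains.

For semi-discrete schemes, bounds of order $\Dt^{1/4}$ are proved in \cite{JPR};
see also \cite{JM} for sampled rules. The work closest to ours is \cite{PR}, from
which we take the idea of matching more moments. For the $n$-point Gauss--Hermite
rule, one side of the error is shown there to be
$O(\Dt^{(n-1)/(2n)}+\Dx/\Dt)$ and the other $O(\Dt^{1/4}+\Dx/\Dt)$. The order
$1/2$ in $\Dt$ is thus approached on one side as $n\to\infty$, but it is not
reached for any $n$. Finally, Krylov \cite{Kr05} obtained the bound
$\Dt^{1/4}+\Dx^{1/2}$ for finite differences when the diffusion acts along a
fixed finite set of directions.

\section{An optimal error estimate}
\begin{theorem}[Error Bound III]\label{main}
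Assume (A1), (Y), (I1), (I2), \eqref{CFL}, and one of the following:
\begin{itemize}
\item[(a)] (G) holds, $\theta=0$ and $\Dt=\kappa k^2$;
\item[(b)] (S) and (A2) hold, and $\theta\in[0,1]$ is arbitrary.
\end{itemize}
Let $u$ solve \eqref{E}--\eqref{IV} and let $U$ solve \eqref{FD}. If
$\Dx\le k\le c_0$, then
\[
|u-U|\le C\Big(\Dt^{1/2}+k+\frac{\Dx}k\Big)\qquad\text{in } G .
\]
\end{theorem}

For $k=\Dx^{1/2}$ and $\Dt=O(\Dx)$, the choice that gives first order
consistency in \cite{DJ14}, the error is $O(\Dx^{1/2})$. Section~\ref{sec:sharp}
shows that the bound is sharp. In case (b) with $\theta=1$, no relation between
$\Dt$ and $k$ is needed.

\begin{remark}
The theorem asks more of the stencil than Error Bound II does. It does not cover
the coordinate stencil with $2P$ points when $P\ge2$, nor implicit schemes
without (A2). We do not know whether the same bound holds in these cases.
\end{remark}

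The proof passes through a semi-discrete scheme. Put
$F^\alpha=c^\alpha u+f^\alpha$. Then $|F^\alpha|_1\le C$, and in case (b)
$F^\alpha$ is Lipschitz in $t$. We extend $\sigma^\alpha,b^\alpha,F^\alpha$ to
$T\le t\le T':=T+1$ by their values at $t=T$. By uniqueness, $u$ extends to the
solution of
\begin{equation}\label{E0}
\sup_\alpha\big\{u_t-L^\alpha[u]-F^\alpha\big\}=0\quad\text{in }Q_{T'},\qquad
u(0,\cdot)=g .
\end{equation}

Next we define a random pair $(S,Z)\in(0,\infty)\times\R^P$ with finitely many
values. In case (a), $S=\kappa$ and $Z$ has the law in (G). In case (b), $Z$ has
the normalized law in (S), and we put
$\kappa=1/\sum_{\xi_i\neq0}\omega_i=r_0^2/P$. Let $\tau_0$ be the exit time of a
$P$-dimensional Brownian motion $W$ from the ball $|\xi|<r_0$. We take $S$
independent of $Z$ and with the same moments as $\tau_0$ up to order $N+3$. Gauss
quadrature for the law of $\tau_0$ provides such an $S$ with finitely many
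positive values.

In both cases $\E S=\kappa$, and $Z$ gives probability $\kappa\omega_i/2$ to each
label $(i,\pm)$ with $\xi_i\neq0$. Moreover,
\begin{equation}\label{cal}
\E\,e^{|\eta|^2S/2-\mathrm i\eta\cdot Z}=1+O(|\eta|^m)\quad\text{as }\eta\to0,
\qquad m:=\max\{6,N+4\}.
\end{equation}
Indeed, with exponent $N+4$ this is clear in case (a). In case (b), $\tau_0$ has
exponential moments, and $W_{\tau_0}$ is uniform on the sphere and independent of
$\tau_0$. Up to $O(|\eta|^{N+4})$, the left-hand side therefore equals
$\E\exp(|\eta|^2\tau_0/2-\mathrm i\eta\cdot W_{\tau_0})$, which is $1$ by optional
stopping. The left-hand side is even in $\eta$, so for $N=1$ the exponent $5$
improves to $6$. Exit times from spheres are borrowed here from the
walk-on-spheres method \cite{Mu}.

Let $\bar s=\max S$. With coefficients evaluated at $(t,x)$, define
\[
\B^\alpha\phi(t,x)=\frac1{\kappa k^2}\,
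\E\big[\phi(t,x)-\phi(t-k^2S,\,x+k^2Sb^\alpha+k\sigma^\alpha Z)\big].
\]
The semi-discrete scheme is
\begin{equation}\label{SD}
\sup_\alpha\big\{\B^\alpha V-F^\alpha\big\}=0\quad\text{in }Q_{T'},\qquad
V=g\quad\text{for }t\le0 .
\end{equation}
Since $\min S>0$, this is an explicit monotone recursion of finite depth. So $V$
exists and is bounded, and comparison holds for \eqref{SD} with initial values
on $[-k^2\bar s,0]\times\R^N$. The finite sums of values of $k^2S$ divide
$(0,T']$ into finitely many intervals, and by induction $V$ is uniformly
continuous on each of the corresponding strips. In particular $V$ is Borel, and
continuous in $x$.

The next two results hold under the assumptions of Theorem~\ref{main}. They are
proved in Sections \ref{sec:dbl} and \ref{sec:moll}, and the second one is the
main step.

\begin{proposition}\label{UV}
Let $\tilde U$ solve \eqref{FD} with $(c^\alpha,f^\alpha)$ replaced by
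$(0,F^\alpha)$. Then $|\tilde U-V|\le C(\Dt^{1/2}+k+\Dx/k)$ in $G$.
\end{proposition}

\begin{proposition}\label{Vu}
We have $|V-u|\le Ck$ in $[0,T]\times\R^N$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\ell=\Dt^{1/2}+k+\Dx/k$. The two propositions give $|\tilde U-u|\le C\ell$ in
$G$. Now $\tilde U$ also solves \eqref{FD} with the original $c^\alpha$ and with
the source
\[
f^\alpha+c^\alpha\big(u(\tilde p)-\theta\tilde U^n_j-(1-\theta)\tilde U_j^{n-1}\big).
\]
Since $|u|_1\le C$, this source differs from $f^\alpha$ by at most $C\ell$. Hence
$|U-\tilde U|\le C\ell$ by Lemma~\ref{stab}.
\end{proof}

\section{Doubling of variables}\label{sec:dbl}
This section is a discrete version of the classical doubling argument, cf.\
\cite{CL84}. In case (b) time is doubled too, which gives the square root of the
time step as in \cite{CLig}.

\begin{lemma}\label{dbl}
Let $\mathcal D$ be a set of pairs $(p_1,p_2)$ of points
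$p_i=(t_i,x_i)\in[-1,T']\times\R^N$, and write $z=p_1-p_2$. Let $V_1,V_2$ be
bounded functions, $\ell>0$, $K_1\ge1$ and $\Lambda=32K_1^2+8$. Assume that
\begin{equation}\label{bdry}
|V_1(p_1)-V_2(p_2)|\le K_1(\ell+|z|)\qquad\text{in $\mathcal D$ when }\min(t_1,t_2)\le0 .
\end{equation}
Assume that for every other pair in $\mathcal D$ and every $\alpha$ there are
numbers $F^\alpha_1,F^\alpha_2$ and a finitely supported measure
$\Pi^\alpha(dq_1,dq_2)\ge0$ on $\mathcal D$, of uniformly bounded mass, such that
\begin{gather}
\sup_\alpha\Big\{\int[V_i(p_i)-V_i(q_i)]\,d\Pi^\alpha-F_i^\alpha\Big\}=0,
\qquad i=1,2,\label{d1}\\
0\le s\le1/\Lambda,\qquad\int s\,d\Pi^\alpha=1,\label{d2}\\
\Big|\int e\,d\Pi^\alpha\Big|+\Big(\int|e|^2d\Pi^\alpha\Big)^{1/2}
+|F_1^\alpha-F_2^\alpha|\le K_1(\ell+|z|).\label{d3}
\end{gather}
Here $e=q_1-q_2-z$, and $t_2-s$ is the time component of $q_2$. Then
$|V_1(p_1)-V_2(p_2)|\le C_1(\ell+|z|)$ in $\mathcal D$, where $C_1$ depends only
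on $K_1$ and $T$.
\end{lemma}

\begin{proof}
Fix $r\ge\ell$ and put $\Psi(z)=r+|z|^2/r$. Then $\ell+|z|\le2\Psi(z)$,
$(\ell+|z|)^2/r\le2\Psi(z)$ and $\Psi(z+e)\ge\frac12\Psi(z)-|e|^2/r$. Since
$\Lambda s/2\le1-\exp(-\Lambda s)\le1$, we get
\[
\Psi(z)-\exp(-\Lambda s)\Psi(z+e)\ge\frac{\Lambda s}4\Psi(z)-\frac{2z\cdot e+2|e|^2}r .
\]
By \eqref{d2} and \eqref{d3}, the integral of the right-hand side is at least
$(\Lambda/4-8K_1^2)\Psi(z)=2\Psi(z)$. The function
$\Phi(p_1,p_2)=2K_1\exp(\Lambda(t_2+1))\Psi(z)$ therefore satisfies
\[
\int\big[\Phi(p_1,p_2)-\Phi(q_1,q_2)\big]d\Pi^\alpha\ge4K_1\Psi(z)
\ge|F_1^\alpha-F_2^\alpha|+2r .
\]

Suppose that $H=V_1(p_1)-V_2(p_2)-\Phi$ has a positive supremum on $\mathcal D$.
For small $\delta>0$ choose a pair at which $H>\sup H-\delta>0$. By \eqref{bdry},
both of its times are positive. Choose $\alpha$ that is $\delta$-optimal in
\eqref{d1} for $i=2$. Then
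\[
-\delta\,\Pi^\alpha(\mathcal D)\le\int\big[H(p_1,p_2)-H(q_1,q_2)\big]d\Pi^\alpha\le\delta-2r,
\]
which is false for small $\delta$. Hence $V_1-V_2\le\Phi$, and in the same way
$V_2-V_1\le\Phi$. At a given pair we now take $r=\ell+|z|$.
\end{proof}

In the applications below $s\le k^2\bar s$, so the first condition in \eqref{d2}
holds for $k\le c_0$.

\begin{lemma}\label{reg}
For $p_1,p_2\in(-\infty,T']\times\R^N$ we have
$|V(p_1)-V(p_2)|\le C(k+d(p_1-p_2))$. In case (b), also
$|V(t,x)-g(x)|\le C(t^++k^2)$.
\end{lemma}

\begin{proof}
Let $g_r$ be a mollification of $g$ at scale $r$. Taylor's formula gives
$|\B^\alpha g_r|\le C(1+1/r)$. Comparison with
$g_r\pm[Kr+C(1+1/r)(t+k^2\bar s)]$ and optimization in $r$ yield
\begin{equation}\label{init}
|V(t,x)-g(x)|\le C(k+t^{1/2}),\qquad 0\le t\le T'.
\end{equation}
Under (A2) we have $|\B^\alpha g|\le C$, and comparison with
$g\pm C(t+k^2\bar s)$ gives the second claim.

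For the first claim we may assume that both times are non-negative. Fix $h$, let
$\mathcal D$ consist of all pairs with $t_1-t_2=h$, and put $\ell=k+|h|^{1/2}$,
$V_1=V_2=V$ and $F_i^\alpha=F^\alpha(p_i)$. Then \eqref{bdry} follows from
\eqref{init}. Let both points make the step in $\B^\alpha$ with the same $(S,Z)$,
and let $\Pi^\alpha$ be the joint law divided by $\kappa k^2$. The time component
of $e$ vanishes, and its space component is
\[
k^2S\big(b^\alpha(p_1)-b^\alpha(p_2)\big)+k\big(\sigma^\alpha(p_1)-\sigma^\alpha(p_2)\big)Z .
\]
Since $\E Z=0$, \eqref{d3} follows from (A1), and Lemma~\ref{dbl} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{UV}]
We apply Lemma~\ref{dbl} with $V_1=\tilde U$, $V_2=V$,
$\ell=\Dt^{1/2}+k+\Dx/k$, $F_1^\alpha=F^\alpha(\tilde p_1)$ and
$F_2^\alpha=F^\alpha(p_2)$. Each label $(i,\pm)$ with $\xi_i\ne0$ has the same mass
$\omega_i/(2k^2)$ in $\mathcal S^\alpha$ and in $\B^\alpha$. Under $\Pi^\alpha$ the
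two points make these jumps together, independently given the label. The other
jumps are treated as follows.

In case (a), $\mathcal D$ consists of the pairs with $p_1\in G$ and $t_2=t_1$. The
other jumps of $\mathcal S^\alpha$ are paired with the step $Z=0$ of $\B^\alpha$.
The masses agree because both operators have total mass $1/\Dt$. Both times
decrease by $\Dt$, so $\Pi^\alpha$ is supported in $\mathcal D$. Condition
\eqref{bdry} holds because $g$ is Lipschitz.

In case (b), $\mathcal D=G\times([-1,T]\times\R^N)$, and the second point stays at
rest during the other jumps of $\mathcal S^\alpha$. By (A2), (Y), \eqref{w} and
$\Dx\le k$, we have $|L_k^\alpha[\I g]|\le C$. The function $g$ solves \eqref{FD}
with $c^\alpha=0$ and source $-L_k^\alpha[\I g]$, so Lemma~\ref{stab} gives
$|\tilde U^n-g|\le Ct_n$. If $\min(t_1,t_2)\le0$, then $t_1+t_2^+\le|z|$. Together
with Lemma~\ref{reg} this proves \eqref{bdry}.

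In both cases \eqref{d1} and \eqref{d2} hold by construction. Moreover, the
values of $\sigma^\alpha,b^\alpha,F^\alpha$ at $\tilde p_1$ and at $p_2$ differ by
at most $C(\ell+|z|)$. This uses $t_1=t_2$ in case (a) and (A2) in case (b). Write
$e=(e_t,e_x)$. By \eqref{mom},
\[
\int e_t\,d\Pi^\alpha=0,\qquad\int e_t^2\,d\Pi^\alpha\le\Dt+k^2\bar s,\qquad
\Big|\int e_x\,d\Pi^\alpha\Big|\le C(\ell+|z|).
\]
The jumps with $e_x\neq0$ have total mass at most $C/k^2$. By (Y), for each of
them $e_x$ is the sum of at most three terms: the vector
$\pm k(\sigma^\alpha(\tilde p_1)-\sigma^\alpha(p_2))\xi_i$, a term of size
$O(k^2)$, and the displacement due to interpolation. The last term has mean
square at most $C\Dx^2$ by \eqref{w}. Thus
\[
\int|e_x|^2d\Pi^\alpha\le C\big((\ell+|z|)^2+k^2+\Dx^2/k^2\big),
\]
and \eqref{d3} holds. We conclude by taking $p_1=p_2$.
\end{proof}

\section{Regularization without truncation error}\label{sec:moll}
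As in \cite{Kr00}, we regularize a subsolution of one problem to obtain a
subsolution of the other. The usual Taylor estimate of the truncation error is
useless at mollification scale $O(k)$. Instead we construct a mollifier $\rho$
such that one operator applied to $\rho$ equals the other operator applied to a
kernel that is \emph{non-negative} up to a negligible remainder. That kernel is
found by dividing the two symbols, a device familiar from Wiener's Tauberian
theorem and from \cite{Sh}. The division produces polynomial tails of both signs.
We give $\rho$ tails heavy enough to dominate them but light enough to have a
finite second moment. Degree $N+3$ is what allows both.

\subsection{Division of symbols}
For $\nu=(\lambda,\eta)\in\R\times\R^P$ let
\[
A(\nu)=\mathrm i\lambda+\tfrac12|\eta|^2,\qquad
B(\nu)=\kappa^{-1}\big(1-\E e^{-\mathrm i\lambda S-\mathrm i\eta\cdot Z}\big).
\]
Let $B_{\rm g}$ and $\B^\alpha_{\rm g}$ be defined like $B$ and $\B^\alpha$, but
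with $S=\kappa$ and $Z\sim\mathcal N(0,\kappa I)$. We write
$\hat\phi(\nu)=\int e^{-\mathrm i\nu\cdot q}\phi(q)\,dq$.

\begin{lemma}\label{div}
Let $B_1,B_2\in\{A,B,B_{\rm g}\}$. There is a real function $\Theta$ on
$\R^{1+P}$ such that
\[
B_1\hat\Theta=B_2\ \text{ near }\nu=0,\qquad\int\Theta=1,\qquad
|\Theta(q)|\le C\jp q^{-P-m}.
\]
\end{lemma}

\begin{proof}
Since $-\mathrm i\lambda S=\frac12|\eta|^2S-AS$, we have
$B=AH+h(\eta)$ with
\[
H=\frac1\kappa\E\Big[e^{|\eta|^2S/2-\mathrm i\eta\cdot Z}\int_0^Se^{-As}ds\Big],\qquad
h=\frac1\kappa\Big(1-\E e^{|\eta|^2S/2-\mathrm i\eta\cdot Z}\Big).
\]
Both functions are smooth, $H(0)=1$, and $h=O(|\eta|^m)$ by \eqref{cal}. The
symbols $A$ and $B_{\rm g}$ have the same form with $h=0$. Write
$B_i=AH_i+h_i$. Since $|A|\ge c_0d(\nu)^2$, we also have
$|B_1|\ge c_0d(\nu)^2$ near $0$, and there
\[
\frac{B_2}{B_1}=\frac{H_2}{H_1}+Q,\qquad Q=\frac{h_2-h_1H_2/H_1}{B_1},\qquad Q(0):=0 .
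\]
The derivative $\partial_\lambda^j\partial_\eta^\beta$ of $B_1$ is
$O(d(\nu)^{2-2j-|\beta|})$, and that of the numerator of $Q$ is
$O(d(\nu)^{m-2j-|\beta|})$. Hence
\begin{equation}\label{symb}
|\partial_\lambda^j\partial_\eta^\beta Q|\le C_{j,\beta}\,d(\nu)^{m-2-2j-|\beta|}.
\end{equation}

Let $\chi$ be a smooth, real, even cut-off with small support that equals $1$
near $0$, and define $\hat\Theta=\chi\,(H_2/H_1+Q)$. The function $\chi H_2/H_1$
is the transform of a Schwartz function. We split $\chi Q$ by a smooth dyadic
partition of unity into pieces supported where $d(\nu)\sim2^{-l}$, $l\ge0$. By
\eqref{symb}, parabolic rescaling and integration by parts, the inverse transform
of the $l$-th piece is bounded by
\[
C\,2^{-l(m-2)}\,2^{-l(P+2)}\big(1+2^{-l}d(q)\big)^{-P-m-1}.
\]
Summing over $l$ gives the bound on $\Theta$. Finally,
$\int\Theta=\hat\Theta(0)=1$, and $\Theta$ is real because
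$B_i(-\nu)=\overline{B_i(\nu)}$.
\end{proof}

\subsection{The mollifier}
For $p=(t,x)\in\R^{1+N}$ let
\[
\varrho(p)=(1+|x|)^{-1}\jp p^{-N-4}.
\]
The integral of $(1+|x|)^{-1}$ over $\{\jp p\le r\}$ is at most
$Cr^{N+1}\log(2r)$, so $\int\jp p^{5/2}\varrho<\infty$. Fix a non-zero Schwartz
function $\psi\ge0$ with $\hat\psi$ supported in the unit ball, and let $\rho_1$
be $\psi*\varrho$ normalized to have integral one. Since
$\varrho(p-q)\le\jp q^{N+5}\varrho(p)$ for all $p$ and $q$, we have
\begin{equation}\label{rho1}
c_0\varrho\le\rho_1\le C\varrho,\qquad|\partial^\beta\rho_1|\le C_\beta\,\varrho .
\end{equation}
For a constant $R\ge1$ we put $\ep=Rk$ and
$\rho(t,x)=\ep^{-N-2}\rho_1(t/\ep^2,x/\ep)$.

\begin{lemma}\label{key}
There is $R$, depending only on $K,N,P$ and the $\omega_i,\xi_i$, with the
following property. Let $\B_1$ and $\B_2$ be any two of the operators
$\partial_t-L^\alpha$, $\B^\alpha$, $\B_{\rm g}^\alpha$, with the same constant
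coefficients $\sigma,b$ satisfying $|\sigma|,|b|\le K$. Then there are functions
$\rho^+$ and $\rho^{\rm err}$ such that
\[
0\le\rho^+\le2\rho,\qquad\int\rho^+=1,\qquad\int|\rho^{\rm err}|\le Ck^2,
\]
and, for every bounded Borel function $v$ on $\R^{1+N}$,
\[
\B_2(\rho*v)=(\rho^++\rho^{\rm err})*\B_1v .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the identity.} For $q=(\tau,\zeta)\in\R^{1+P}$ let
$Jq=(k^2\tau,-k^2\tau b-k\sigma\zeta)$. The operator $\B_i$ is translation
invariant with symbol $k^{-2}B_i(J^\top\vartheta)$, where $B_i$ is the
corresponding one of $A,B,B_{\rm g}$. On the support of $\hat\rho$ we have
$|\vartheta_t|\le\ep^{-2}$ and $|\vartheta_x|\le\ep^{-1}$, and hence
$|J^\top\vartheta|\le C/R$. With $\Theta$ from Lemma~\ref{div}, the function
\[
\tilde\rho(p)=\int\Theta(q)\rho(p-Jq)\,dq
\]
has Fourier transform $\hat\Theta(J^\top\vartheta)\hat\rho(\vartheta)$. For large
$R$ it follows that $\B_2\rho=\B_1\tilde\rho$. By \eqref{rho1}, all derivatives
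of $\rho$ and $\tilde\rho$ are integrable. Therefore
$\B_2(\rho*v)=(\B_1\tilde\rho)*v=\tilde\rho*\B_1v$. (If $\B_1$ is the differential
operator, the last expression is read as $(\B_1\tilde\rho)*v$. We only use the
lemma when $\B_1$ is a convolution with a finite measure.)

Let $D=\{q:d(q)\le k^{-1/2}\}$ and define
\[
\rho^+(p)=\rho(p)+\int_D\Theta(q)\big[\rho(p-Jq)-\rho(p)\big]dq,\qquad
\rho^{\rm err}=\tilde\rho-\rho^+ .
\]
Then $\int\rho^+=1$. Since $\int\Theta=1$ and $m\ge6$,
\[
\int|\rho^{\rm err}|\le2\int_{D^c}|\Theta|\le Ck^{(m-2)/2}\le Ck^2 .
\]

It remains to prove $|\rho^+-\rho|\le\rho$. In the variables $(t/\ep^2,x/\ep)$,
the shift $Jq$ becomes
\[
q'=\big(\tau/R^2,\,-(k\tau b+\sigma\zeta)/R\big).
\]
For $q\in D$ we have $k|\tau|\le\min(1,|\tau|^{1/2})$, and so
$d(q')\le Cd(q)/R$. By \eqref{rho1} it suffices to show, with $C$ independent of
$R$, that
\begin{equation}\label{dom}
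\int_D\jp q^{-P-m}\,|\rho_1(p-q')-\rho_1(p)|\,dq\le\frac CR\,\varrho(p)
\qquad\text{for all }p=(t,x).
\end{equation}

\emph{Step 2: the part where $d(q')\le\jp p/2$.} For $0\le s\le1$ we have
$\jp{p-sq'}\ge\jp p/2$, and hence $\varrho(p-sq')\le C\jp{q'}\varrho(p)$. We use
\eqref{rho1} together with the mean value theorem if $d(q')\le1$, and with the
triangle inequality otherwise. In both cases
\[
|\rho_1(p-q')-\rho_1(p)|\le Cd(q')\varrho(p)\le CR^{-1}\jp q\,\varrho(p).
\]
Since $m>3$, this part of the integral is at most $C\varrho(p)/R$.

\emph{Step 3: the part where $d(q')>\jp p/2$.} Here $d(q)\ge c_0R\jp p$, so the
term $\rho_1(p)$ contributes at most $CR^{2-m}\varrho(p)$. For the other term we
need the following estimate, valid for every $N\times P$ matrix $\Sigma$ and every
$r>0$:
\begin{equation}\label{line}
\int_{|\zeta|\le r}(1+|x+\Sigma\zeta|)^{-2}d\zeta\le Cr^P(1+|x|)^{-1}.
\end{equation}
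If $\|\Sigma\|r\le(1+|x|)/2$, the integrand is at most $4(1+|x|)^{-2}$. Otherwise
we first integrate along lines parallel to a unit vector $\zeta_0$ with
$|\Sigma\zeta_0|=\|\Sigma\|$. Each line contributes at most
$2/\|\Sigma\|\le4r/(1+|x|)$. This proves \eqref{line}.

Now $\varrho(t,x)\le(1+|t|)^{-2}(1+|x|)^{-2}$, and $|k\tau b|\le K$ on $D$.
Therefore
\[
\rho_1(p-q')\le C\,(1+|t-\tau/R^2|)^{-2}\,(1+|x+\sigma\zeta/R|)^{-2}.
\]
We integrate over all $\tau$ and use \eqref{line}. The shell $r\le d(q)\le2r$ then
contributes at most $CR^2r^{-m}(1+|x|)^{-1}$. Summing over $r=2^lc_0R\jp p$,
$l\ge0$, gives
\[
CR^{2-m}\jp p^{-m}(1+|x|)^{-1}\le CR^{2-m}\varrho(p),
\]
because $m\ge N+4$. This proves \eqref{dom}.
\end{proof}

We now fix $R$. Then
\begin{equation}\label{rhomom}
\int d(q)^a\rho(q)\,dq\le Ck^a\qquad\text{for }0\le a\le5/2 .
\end{equation}

\subsection{Proof of Proposition~\ref{Vu}}
We prove $u\le V+Ck$ and $V\le u+Ck$ by the same argument, with the two choices
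\[
(v,\B_1,\B_2)=(u,\B_{\rm g}^\alpha,\B^\alpha)\qquad\text{and}\qquad
(v,\B_1,\B_2)=(V,\B^\alpha,\partial_t-L^\alpha).
\]
Let $(S_1,Z_1)$ be the random pair in the definition of $\B_1$. We extend $v$ to
$\R^{1+N}$ by $g$ for $t\le0$ and by $v(T',\cdot)$ for $t\ge T'$. By
Proposition~\ref{WP} and Lemma~\ref{reg},
\begin{equation}\label{vreg}
|v(p)-v(q)|\le C\big(k+d(p-q)\big)\qquad\text{for all }p,q\in\R^{1+N}.
\end{equation}

\emph{Step 1: a one-step inequality.} Let $h=\kappa k^2$. We claim that for
$h<t\le T'$, $x\in\R^N$ and $\alpha\in\mathcal A$,
\begin{equation}\label{step}
v(t,x)\le\E\,v(t-k^2S_1,x+Y)+h\big(F^\alpha(t,x)+Ck\big),
\end{equation}
where $Y=k^2S_1b^\alpha(t,x)+k\sigma^\alpha(t,x)Z_1+Y'$ with $|\E Y'|\le Ck^3$ and
$\E|Y'|^2\le Ck^4$.

For $v=V$ this is \eqref{SD}, with $Y'=0$. For $v=u$, let
\[
dX_s=b^\alpha(t-s,X_s)\,ds+\sigma^\alpha(t-s,X_s)\,dW_s,\qquad X_0=x.
\]
By \eqref{E0}, $u$ is a subsolution of the linear equation with index $\alpha$.
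Comparison and the Feynman--Kac formula give
\[
u(t,x)\le\E\Big[u(t-h,X_h)+\int_0^hF^\alpha(t-s,X_s)\,ds\Big].
\]
Take $Y=X_h-x$ and $Z_1=W_h/k$. The claim follows from $\E|X_s-x|^2\le Cs$, the
regularity of $\sigma^\alpha,b^\alpha,F^\alpha$, and the It\^o isometry.

\emph{Step 2: freezing the coefficients.} Consider the sup-convolution
\[
v^k(t,y)=\max_{x\in\R^N}\big\{v(t,x)-|x-y|^2/k\big\},
\]
which is bounded and Borel. By \eqref{vreg}, maximizers satisfy $|x-y|\le Ck$, and
$|v^k-v|\le Ck$. In particular \eqref{vreg} also holds for $v^k$.

Fix $\alpha$ and $p_0=(t_0,x_0)\in Q_T$, and freeze the coefficients of $\B_1$ and
$\B_2$ at $\sigma=\sigma^\alpha(p_0)$ and $b=b^\alpha(p_0)$. We claim that for all
$p=(t,y)\in\R^{1+N}$,
\begin{gather}
|\B_1v^k(p)|\le C/k,\label{crude}\\
\B_1v^k(p)\le F^\alpha(p_0)+\frac Ck\Big(k^2+d(p-p_0)^2+\mathbf 1_{\{t\le h\}}\Big).\label{frozen}
\end{gather}
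The first bound follows from \eqref{vreg} for $v^k$. It implies the second if
$t\le h$, and also if $t>T'$, since then $d(p-p_0)\ge1$.

So let $h<t\le T'$, and let $x$ be a maximizer for $v^k(t,y)$. Put $z=x-y$,
$Y_0=k^2S_1b+k\sigma Z_1$ and $r=k+d(p-p_0)$. Since $|z|\le Ck$, the vector $Y$
from Step 1 satisfies
\[
|\E(Y-Y_0)|\le Ck^2r,\qquad\E|Y-Y_0|^2\le Ck^2r^2,
\]
and $F^\alpha(t,x)\le F^\alpha(p_0)+Cr$. By \eqref{step} and the definition of
$v^k$,
\begin{align*}
v^k(t,y)&\le\E\,v^k(t-k^2S_1,y+Y_0)+\frac1k\E\big(|z+Y-Y_0|^2-|z|^2\big)
+h\big(F^\alpha(p_0)+Cr\big)\\
&\le\E\,v^k(t-k^2S_1,y+Y_0)+h\big(F^\alpha(p_0)+Cr+Cr^2/k\big).
\end{align*}
As $r\ge k$, this proves \eqref{frozen}.

\emph{Step 3: mollification.} The function $\phi=\rho*v^k$ is smooth and bounded,
and it does not depend on $\alpha$ or $p_0$. By \eqref{vreg} and \eqref{rhomom},
$|\phi-v|\le Ck$. We apply Lemma~\ref{key} at the point $p_0$. We integrate
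\eqref{frozen} against the probability density $\rho^+\le2\rho$, and
\eqref{crude} against $\rho^{\rm err}$. With $\tau$ the time component of $q$,
this gives
\[
\B_2\phi(p_0)\le F^\alpha(p_0)+Ck+\frac Ck\int\Big(k^2+d(q)^2
+\mathbf 1_{\{\tau\ge t_0-h\}}\Big)\rho(q)\,dq .
\]
By \eqref{rhomom} and Markov's inequality with $a=5/2$,
\begin{equation}\label{almost}
\B_2\phi(p_0)\le F^\alpha(p_0)+\gamma(t_0),\qquad
\gamma(t):=Ck+\frac Ck\Big(1+\frac{t^+}{k^2}\Big)^{-5/4}.
\end{equation}
At $p_0$ the frozen operator agrees with the original one. Hence \eqref{almost}
holds for the variable coefficient operator $\B_2$, for all $\alpha$ and all
$p_0\in Q_T$.

\emph{Step 4: comparison.} Let $\Gamma(t)=\int_0^t\gamma$. Then $|\Gamma|\le Ck$
on $[-k^2\bar s,T]$. Since $\gamma$ is non-increasing and $\E S=\kappa$, we have
$\B_2\Gamma\ge\gamma$ for both choices of $\B_2$. Thus $\phi-\Gamma-C'k$ is a
subsolution in $Q_T$, of \eqref{SD} if $v=u$ and of \eqref{E0} if $v=V$. For $C'$
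large it lies below $g$ on $[-k^2\bar s,0]\times\R^N$. Comparison and
$|\phi-v|\le Ck$ now give $u\le V+Ck$ and $V\le u+Ck$, respectively. \qed

\section{Sharpness of the error estimate}\label{sec:sharp}
We use the approximation with a separate drift node, number 4 in \cite{DJ14}.
This is \eqref{stencil} with unit weights, $\xi_M=0$, $\beta_M=1$, and $\beta_i=0$
for $i<M$. The other $\xi_i$ are arbitrary subject to
$\sum_i\xi_i\xi_i^\top=I$, so schemes from both cases of Theorem~\ref{main} are
included.

\begin{proposition}
Consider this approximation with multilinear interpolation on $\Dx\,\mathbb Z^N$,
and let $T=1$. Suppose that $(1-\theta)\Dt M\le k^2$, that $\Dx\le k$, and that
$k$ and $\Dt$ are small enough. Then there is a linear equation, depending on
these parameters but satisfying (A1) and (A2) with a constant independent of
them, for which
\[
\sup_G|u-U|\ge c_0\Big(\Dt^{1/2}+k+\frac\Dx k\Big).
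\]
\end{proposition}

\begin{proof}
We take $\sigma$ and $b$ constant, $c=0$ and $g=0$. Let $z=x_1+b_1t$, where $x_1$
is now the first coordinate of $x$, and let $e$ be the increment of $z$ along a
jump in \eqref{jump}. Then $\int e\,d\pi=0$, and $\mu^2=\int e^2d\pi$ is the same
at all nodes. Put
\[
\chi(z)=1-\cos(z/\mu),\qquad f=\mu\chi(z).
\]
In both examples below, $\mu$ is bounded, and $|e|\le\mu/32$ for small $k$ and
$\Dt$. Taylor's formula and \eqref{mom} then give, for $t\le1$,
\[
\mathcal S(t\chi)=-t\int[\chi(z+e)-\chi(z)]\,d\pi+\int s\,\chi(z+e)\,d\pi
\le\frac32\chi-\frac t2+\frac1{16}.
\]
Also $\mathcal S(t^2)\le2t$ and $\mathcal S(t)=1$. Hence
$\frac23\mu\,(t\chi+t^2/4-t/16)$ is a subsolution of the scheme. By
Lemma~\ref{stab},
\begin{equation}\label{low}
U\ge\mu/48\qquad\text{at all grid points with }t\ge1/2 .
\end{equation}

Suppose first that $\Dx/k\ge k+\Dt^{1/2}$. Take $b=0$, and let
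$\sigma_{11}=\Dx/(24k)$ be the only non-zero entry of $\sigma$. The first
components of the $\xi_i$ satisfy $|\xi_{i,1}|\le1$ and $\sum_i|\xi_{i,1}|\ge1$.
Therefore $|e|\le\Dx$ and
\[
\mu^2=\frac{\Dx^2}{24k^2}\sum_i|\xi_{i,1}|\ge24\,\sigma_{11}^2 .
\]
On the other hand,
\[
u(t,0)=\mu\int_0^t\Big(1-\exp\big(-\sigma_{11}^2s/(2\mu^2)\big)\Big)ds\le\frac\mu{96}.
\]
By \eqref{low}, the error is at least $\mu/96\ge c_0\Dx/k$.

Suppose next that $\Dx/k<k+\Dt^{1/2}$. Take $\sigma=0$ and $b=(1,0,\dots,0)$.
Interpolation can only increase $\int e^2d\pi$, so
\begin{align*}
\mu^2&\ge\theta k^2+(1-\theta)\frac{(k^2-\Dt)^2}{k^2}
+\Big(\frac1\Dt-\frac{1-\theta}{k^2}\Big)\Dt^2\\
&=k^2+\Dt-2(1-\theta)\Dt\ \ge\ \max\{\Dt,k^2/2\},
\end{align*}
where we used $(1-\theta)\Dt\le k^2/M\le k^2/2$. Moreover,
$|e|\le k^2+\Dt+\Dx\le C(k+\Dt^{1/2})\mu$. The exact solution is $u=tf$. Every
time level contains a node with $|z|\le\Dx$, and there $u\le\Dx\le Ck\mu$. By
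\eqref{low}, the error is at least $\mu/96\ge c_0(k+\Dt^{1/2})$ for small $k$.
\end{proof}

\end{document}
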